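# A Short Proof of the Regret Lower Bound for LP-Based Booking Limit and Bid Price Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Jasin and Kumar (2013) that booking limits and bid prices computed from the deterministic linear program have expected regret $\Omega(\sqrt{k})$ at scale $k$, however the program is re-solved. The setting is theirs: one resource, Poisson demand for at least two products, distinct revenues per unit of capacity, and a nondegenerate program with binding capacity. We give one short proof for both families of controls, based on Doob's inequality and the central limit theorem. It exhibits a single demand event, with probability bounded away from zero, on which all these controls lose at least a constant times $\sqrt{k}$. The bound therefore also covers certainty equivalent bid prices, and re-solving times chosen with knowledge of future demand.

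*Subject classifications:* revenue management; reoptimization; regret lower bounds.

## 1. Introduction

We consider a seller who holds a fixed stock of one resource and must accept or reject requests for several products as they arrive. A common heuristic replaces demand by its mean, solves the resulting deterministic linear program (DLP), and converts the solution into an admission rule. The DLP may be re-solved as sales accumulate. The heuristic is judged by how its revenue loss grows when capacity and demand are both multiplied by $k$.

The answer depends on the admission rule. Cooper (2002) showed that static booking limits lose $O(\sqrt{k})$. With the solution converted into admission probabilities, Reiman and Wang (2008) obtained $o(\sqrt{k})$ from one re-solve, and Jasin and Kumar (2012) obtained $O(1)$ from frequent re-solving of a nondegenerate DLP. Jasin and Kumar (2013) then proved that the two traditional rules admit no such improvement. On a nondegenerate single-leg problem, booking limits (their Theorem 2) and additive bid prices (their Theorem 4) have regret $\Omega(\sqrt{k})$ under every re-solving schedule.

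This note proves both theorems by one argument. The apparent difficulty is the variety of schedules, nestings, and dual solutions to be covered. We avoid it by showing that, under ordinary demand, none of these choices has any effect before a certain deterministic time, because every control accepts every request until then. By that time the seller has sold too much of the least profitable product to accommodate a later surge in demand for the others. The subsequent behavior of the control need not be analyzed, and the proof has no stopping times and no cases depending on the schedule.

Two ingredients come from earlier work. Jasin and Kumar (2013, §§5–6) themselves point to greedy acceptance as the weakness of these controls. Bounding regret on a demand fluctuation of constant probability is also a standard method. Bumpensanti and Wang (2020) use it for frequently re-solved probabilistic allocation on a two-product instance, and Li et al. (2024) use it, with events on disjoint time intervals, for a policy with two re-solving times. Arlotto and Gurvich (2019) prove a related square-root bound for nonadaptive policies. We rely on none of these results. The only earlier proofs of the two theorems that we know of are in the electronic companion to Jasin and Kumar (2013). We have not been able to consult it, so we cannot offer a step-by-step comparison or exclude some overlap.

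We describe the model in §2 and the controls in §3. The result is stated and discussed in §4, and §5 concludes. Complete proofs are in the appendix.

## 2. Model, Setting, and Assumptions

### 2.1. Model

The horizon is $[0,1)$ and the initial capacity is $kC$. A sale of product $j\in\{1,\dots,n\}$ earns $f_j>0$ and uses $a_j>0$ units of capacity. Requests arrive as independent Poisson processes with rates $k\lambda_j\ge 0$, and $\Lambda_j(t,u)$ counts those for product $j$ in $[t,u)$. We suppress the dependence on $k$. We call products $1,\dots,n-1$ *premium* and write

$$
r_j=\frac{f_j}{a_j},\qquad \bar a=\max_j a_j,\qquad W(t,u)=\sum_{j<n}a_j\Lambda_j(t,u),\qquad \mu=\sum_{j<n}a_j\lambda_j,\qquad b=C-\mu .
$$

Thus $W(t,u)$ is premium demand in units of capacity, and its mean is $k\mu(u-t)$. We assume:

1. $r_1>r_2>\dots>r_n$.
2. $0<b<a_n\lambda_n$.
3. $\mu>0$. In particular, $n\ge2$.

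The first two are the assumptions of Jasin and Kumar (2013). The third is implicit in their multiproduct setting, and their theorems need it. If $\mu=0$, only product $n$ is requested, and the static controls sell it while capacity lasts and lose less than $f_n$.

### 2.2. The Deterministic Problem and Re-Solving

At time $t<1$ with remaining capacity $c\ge0$, the DLP and its dual are

$$
\begin{aligned}
J(t,c)&=\max\Big\{\sum_j f_jy_j:\ \sum_j a_jy_j\le c,\ \ 0\le y_j\le k\lambda_j(1-t)\Big\}\\
&=\min\Big\{cv+\sum_j k\lambda_j(1-t)u_j:\ a_jv+u_j\ge f_j,\ \ v\ge0,\ \ u_j\ge 0\Big\}.
\end{aligned}
$$

The primal is a fractional knapsack problem, whose unique solution fills the products in the order $1,\dots,n$. When $c\ge k\mu(1-t)$, this solution is

$$
y_j=k\lambda_j(1-t)\quad(j<n),\qquad y_n=\min\Big\{k\lambda_n(1-t),\ \frac{c-k\mu(1-t)}{a_n}\Big\}. \tag{1}
$$

Let $C(t)$ be the capacity remaining just before time $t$. We write $Y(t)$ for the primal solution and $(V(t),U(t))$ for any optimal dual solution at $(t,C(t))$. A *schedule* is a finite, possibly random, sequence of solving times $0=t_0<t_1<\dots<t_N<1$. We put $t_{N+1}=1$.

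### 2.3. Expected Regret

A control $\pi$ with total sales $Z=(Z_j)$ earns $R_\pi=\sum_j f_jZ_j$. Its expected regret is $\mathbf E[R_H-R_\pi]$, where

$$
R_H=\max\Big\{\sum_j f_jx_j:\ \sum_j a_jx_j\le kC,\ \ 0\le x_j\le\Lambda_j(0,1)\Big\} \tag{2}
$$

is the value of the hindsight linear program. Since $Z$ is feasible in (2), we have $R_H\ge R_\pi$ on every sample path.

## 3. Control Definitions

A request for product $j$ arriving in $[t_l,t_{l+1})$ is accepted exactly when capacity permits and it passes the control's test.

### 3.1. Booking Limits

At time $t_l$, a *booking limit control* (BLC) selects a family $\mathbf S_l$ of subsets of products and weights $\alpha^l_{S,i}\ge0$. Let $z$ be the vector of sales since $t_l$, counting the current request as sold. The test is

$$
\sum_{i\in S}\alpha^l_{S,i}\,z_i\le\sum_{i\in S}\alpha^l_{S,i}\,Y_i(t_l)\qquad\text{for all }S\in\mathbf S_l. \tag{3}
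$$

This formulation, which Jasin and Kumar (2013) base on Perakis and Roels (2010), includes partitioned and nested limits.

### 3.2. Bid Prices

The *additive bid price control* (ABPC) uses the test

$$a_jV(t_l)\le f_j.$$

The *certainty equivalent bid price control* (CEBPC) of Bertsimas and Popescu (2003) uses the test

$$J(t_l,C(t_l))-J(t_l,C(t_l)-a_j)\le f_j.$$

Let $\Pi^k$ be the set of all BLC, ABPC, and CEBPC controls at scale $k$. The schedule, nesting families, weights, and optimal dual solutions may be chosen in any measurable way, even as functions of future arrivals.

## 4. Analysis of Booking Limit and Bid Price Controls

Our result treats all these controls at once.

**Theorem 1.** *Under Assumptions 1–3, there are positive constants $\gamma$, $p$, and $k_0$, depending only on $(f,a,\lambda,C)$, with the following property. For each $k\ge k_0$ there is an event of probability at least $p$, determined by the arrivals alone, on which*

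$$R_H-R_\pi\ge\gamma\sqrt k\qquad\text{for every }\pi\in\Pi^k.$$

*Consequently, with $M=p\gamma$,*

$$\inf_{\pi\in\Pi^k}\mathbf E[R_H-R_\pi]\ge M\sqrt k\qquad\text{for all }k\ge k_0.$$

Restricting the infimum to BLC gives Theorem 2 of Jasin and Kumar (2013), and restricting it to ABPC gives their Theorem 4. The extension to random re-solving times, which they mention after each theorem, is included.

We need only one fact about the admission tests: requests that fit comfortably within the current DLP solution are accepted.

**Lemma 1.** *Under Assumptions 1–3, let $t$ be a solving time of $\pi\in\Pi^k$ and let $t<s\le 1$. Suppose that*

$$
\text{(i)}\ \ \Lambda_j(t,s)\le k\lambda_j(1-t)\ \text{ for all }j,\qquad\quad
\text{(ii)}\ \ C(t)-k\mu(1-t)-a_n\Lambda_n(t,s)\ge\bar a .
$$

*Then $\pi$ accepts every request that arrives in $[t,s)$ before the next solving time.*

To see why this causes regret, note that the initial DLP allots $kb$ units of capacity to product $n$. At the mean arrival rate, these units are used up at time

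$$t^*=\frac{b}{a_n\lambda_n}\in(0,1).$$

Under ordinary demand, Lemma 1 forces every control to accept all requests until shortly before $t^*$. This commits $kb-O(\sqrt k)$ units to product $n$ while a fixed fraction of the horizon remains. Premium demand over that remainder still fluctuates on the scale $\sqrt k$, and no re-solve can take back a sale. Probabilistic allocation escapes the argument because it rations product $n$ from the start.

## 5. Concluding Remarks

The lower bounds for booking limits and bid prices have a common cause: both rules spend the allotment of the marginal product early. Isolating this fact removes the schedule, the nesting, and the choice of dual solution from the analysis. We have chosen constants for convenience, so the resulting $M$ is very small. We do not treat the comparisons between variants in Theorems 3 and 5 of Jasin and Kumar (2013), or their conjectured extension to networks.

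## Appendix. Proofs

### A.1. Proof of Lemma 1

By (ii), formula (1) applies with $c=C(t)$. Together with (i) and (ii), it gives $\Lambda(t,s)\le Y(t)$ componentwise. For any request in question, the sales vector $z$ since time $t$, counting that request, therefore satisfies $z\le Y(t)$. Hence capacity suffices and (3) holds.

Since $Y_n(t)>0$, complementary slackness gives $a_nV(t)+U_n(t)=f_n$ for every optimal dual solution. Thus $a_jV(t)\le a_jr_n\le f_j$, which is the ABPC test.

Finally, by (ii), formula (1) also applies with $c=C(t)-a_j$. This reduction of capacity changes only $y_n$, and by at most $a_j/a_n$. So $J$ falls by at most $a_jr_n\le f_j$, which is the CEBPC test. ∎

### A.2. Proof of Theorem 1

Set

$$K=8\sum_j a_j\sqrt{\lambda_j},\qquad \Delta=K\sqrt k,\qquad s=t^*-\frac{3\Delta}{ka_n\lambda_n}.$$

Take $k$ large enough that

$$
\bar a\le\Delta\le kb/5\qquad\text{and}\qquad \Delta\le ka_j\lambda_j(1-t^*)\ \text{ whenever }\lambda_j>0. \tag{4}
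$$

Then $0<s<t^*$. Consider the events that demand is ordinary before $t^*$ and that premium demand surges afterward:

$$
\begin{aligned}
A&=\Big\{\sum_j a_j\big|\Lambda_j(t,u)-k\lambda_j(u-t)\big|\le\Delta\ \text{ for all }0\le t\le u\le t^*\Big\},\\
B&=\big\{W(t^*,1)\ge k\mu(1-t^*)+6\Delta\big\}.
\end{aligned}
$$

Since $ka_n\lambda_ns=kb-3\Delta$, on $A$ we have

$$kb-4\Delta\le a_n\Lambda_n(0,s)\le kb-2\Delta. \tag{5}$$

**Step 1: On $A$, every $\pi\in\Pi^k$ accepts all requests in $[0,s)$.** Suppose not, and let $t<s$ be the last solving time at or before the first rejection. If $\lambda_j>0$, then $A$ and (4) give

$$\Lambda_j(t,s)\le k\lambda_j(s-t)+\Delta/a_j\le k\lambda_j(1-t).$$

Products with $\lambda_j=0$ have no requests, so (i) holds. Nothing was rejected before $t$, so $C(t)=kC-W(0,t)-a_n\Lambda_n(0,t)$. By (5), $A$, and (4),

$$
C(t)-k\mu(1-t)-a_n\Lambda_n(t,s)=\big[kb-a_n\Lambda_n(0,s)\big]-\big[W(0,t)-k\mu t\big]\ge2\Delta-\Delta\ge\bar a .
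$$

So (ii) holds as well, and the rejection contradicts Lemma 1.

**Step 2: On $A\cap B$, every $\pi\in\Pi^k$ loses at least $(r_{n-1}-r_n)\Delta$.** By Step 1, (5), and (4), product $n$ receives $a_nZ_n\ge kb-4\Delta\ge\Delta$ units of capacity. Premium products therefore receive at most $kC-kb+4\Delta=k\mu+4\Delta$ units, whereas their demand is

$$W(0,1)\ge(k\mu t^*-\Delta)+\big(k\mu(1-t^*)+6\Delta\big)=k\mu+5\Delta .$$

Starting from $Z$, we can thus move $\Delta$ units of capacity from product $n$ to unserved premium demand and remain feasible in (2). Each unit moved gains at least $r_{n-1}-r_n$.

**Step 3: $\mathbf P(A\cap B)$ is bounded away from zero.** Doob's inequality states that $\mathbf E\sup_{t\le1}m(t)^2\le4\,\mathbf E\,m(1)^2$ for a right-continuous square-integrable martingale $m$ (Revuz and Yor 1999, Chapter II). Applied to the compensated Poisson process, together with the Cauchy–Schwarz inequality, it gives

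$$\mathbf E\sup_{t\le1}\big|\Lambda_j(0,t)-k\lambda_jt\big|\le2\sqrt{k\lambda_j}.$$

The deviation over any interval $[t,u)$ is at most twice this supremum. Hence the supremum over $t,u$ of the sum defining $A$ has mean at most $4\sum_ja_j\sqrt{k\lambda_j}=\Delta/2$. Markov's inequality gives $\mathbf P(A)\ge1/2$.

By the central limit theorem, $[W(t^*,1)-k\mu(1-t^*)]/\sqrt k$ converges in distribution to a centered normal variable with variance $\sigma^2=(1-t^*)\sum_{j<n}a_j^2\lambda_j$. This variance is positive by Assumptions 2 and 3. With $\Phi$ the standard normal distribution function, it follows that

$$\mathbf P(B)\to q:=1-\Phi(6K/\sigma)>0 .$$

The events $A$ and $B$ concern arrivals in disjoint intervals, so they are independent. Thus $\mathbf P(A\cap B)\ge q/4$ for all large $k$.

The first assertion follows with $p=q/4$ and $\gamma=(r_{n-1}-r_n)K$, because every requirement placed on $k$ involves only $(f,a,\lambda,C)$. The second follows because $R_H-R_\pi\ge0$ outside $A\cap B$. ∎
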